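# The minimax cost of a dependent confounder in partial linear single index models with distortion errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider partial linear single index models whose response and linear covariates are multiplied by unknown functions of an observed confounder. Existing root-$n$ estimators of the slopes take the confounder to be independent of the undistorted variables. We determine, up to constants, the cost of removing this assumption. We assume a nonconstant link, a nondegenerate design, bounded conditional fourth moments, distortions bounded away from zero and infinity, and observable regression coefficients with $s\ge3$ bounded derivatives. The index and the signs of the slopes can then still be recovered at the root-$n$ scale. If the covariate distortions vary on scales no shorter than $1/K$, where $2\le K\le n^{1/(2s+1)}$, the minimax rate for a slope is
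$$\sqrt{K/n}\,(\log K)^{1/4}\exp\big(-\sqrt{2\lambda\log K}\big).$$
Here $\lambda$ is an explicit function of the range of these distortions. With no restriction on the scale, the rate is
$$n^{-s/(2s+1)}(\log n)^{s/(4s+2)}\exp\Big(-\tfrac{2}{2s+1}\sqrt{s\lambda\log n}\Big).$$
Under independence it is $n^{-1/2}$ in both cases.

**Keywords** Chebyshev approximation · Covariate adjusted · Distorting function · Harmonic mean · Minimax lower bound · Single index

## 1 Introduction

Semiparametric regression describes some effects by interpretable coefficients and leaves the form of others unspecified. A standard example is the partial linear single index model
$$Y=X^\tau\beta_0+g(Z^\tau\theta_0)+\varepsilon,\tag{1}$$
where $\tau$ denotes transposition, $X\in\mathbb R^p$, $Z\in\mathbb R^q$, $\|\theta_0\|=1$, and $g$ is unknown. For directly observed data, see Carroll et al. (1997), Xia and Härdle (2006) and Liang et al. (2010).

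Zhang et al. (2013) studied (1) when one observes $n$ independent copies of $(\tilde Y,\tilde X,Z,U)$, with
$$\tilde Y=\phi(U)Y,\qquad \tilde X_r=\psi_r(U)X_r,\qquad E\phi(U)=E\psi_r(U)=1,\quad r=1,\dots,p.\tag{2}$$
The confounder $U$ is a scalar, and the distorting functions $\phi,\psi_r$ are unknown. They proposed root-$n$ estimators of $\beta_0$ and $\theta_0$ and a method of variable selection. Their assumptions include $EX_r\neq0$ and the independence of $U$ and $(Y,X,Z)$.

The mechanism (2) is due to Şentürk and Müller (2005, 2006), who linked it to varying coefficient models. Cui et al. (2009) estimated the distortions from conditional means given $U$. Delaigle et al. (2016) removed the condition $EX_r\ne0$ by using absolute values, and Zhang (2019) used conditional variances. All these methods attribute a change in the law of $\tilde X_r$ with $U$ to distortion, so they rest on independence. That assumption is strong. In the diabetes example of Zhang et al. (2013), it makes body mass index independent of blood pressure and of true disease progression. Without it, their estimator targets $\beta_{0,r}E\{\phi(U)X_r\}/E\{\psi_r(U)X_r\}$.

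We find how far their conclusions extend when both assumptions are dropped. We keep smoothness and moment conditions, and require a nonconstant link, bounded positive distortions and a nondegenerate design. Under these conditions, root-$n$ estimation of $\theta_0$ and consistent selection remain possible. So does root-$n$ estimation of $\beta_0$ at each fixed model. What is lost is uniformity, and our main result measures the loss by matching upper and lower bounds. Suppose, for example, that the observable regression coefficients have three bounded derivatives and that $\psi_-\le\psi_r\le\psi_+$. Then the minimax rate changes from $n^{-1/2}$ to
$$n^{-3/7}(\log n)^{3/14}\exp\Big(-\tfrac27\sqrt{3\lambda\log n}\Big),\qquad \lambda=\log\frac{\sqrt{\psi_+}+\sqrt{\psi_-}}{\sqrt{\psi_+}-\sqrt{\psi_-}}.$$

The reason is that a slope becomes the harmonic mean of a function that may be uniformly small. The closest results concern $L_J$ norms of an $s$-smooth signal. Lepski et al. (1999) obtained the rate $n^{-s/(2s+1-1/J)}$ for even $J$. Han et al. (2020) obtained $(n\log n)^{-s/(2s+1)}$ for other $J$, over Besov classes. Our rate lies strictly between these two types and, to our knowledge, is new. A factor $e^{-C\sqrt{\log n}}$ also occurs in variance estimation (Aronow and Lopatto 2026), as the gap between an upper and a lower bound. Here we determine both the constant in the exponent and the power of the logarithm.

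Several tools are borrowed. Moment-matching priors come from Lepski et al. (1999) and Cai and Low (2011). Fitting a measure to estimated moments, and our form of the $\chi^2$ bound, follow Wu and Yang (2020). Kong and Valiant (2018) used polynomial approximation of an inverse under a bounded condition number. Robins et al. (2008) truncated products of multiresolution terms. Average derivatives are from Härdle and Stoker (1989).

Section 2 gives the estimators and the main bounds, Sect. 3 treats variable selection, and Sect. 4 gives two examples. Conditions and proofs are in the Appendix.

## 2 Estimation and main results

Models (1) and (2) give
$$\tilde Y=\tilde X^\tau b(U)+a(U,Z)+\phi(U)\varepsilon,\qquad b_r=\beta_{0,r}\phi/\psi_r,\quad a(u,z)=\phi(u)g(z^\tau\theta_0).\tag{3}$$
Let $\mathcal P(K)$ be the class of models satisfying Conditions (A1)–(A4) in the Appendix. In this class $U\in[0,1]$, and $b_r,\phi,g$ have $s\ge3$ derivatives bounded by $C_0$. Moreover, $\psi_-\le\psi_r\le\psi_+$ and $|\psi_r^{(j)}|\le C_0K^j$ for $1\le j\le s$. The number $K\in\{1,2,\dots,\infty\}$ may depend on $n$. Norms of matrices are Frobenius norms.

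Fix smooth probability densities $w_1,\dots,w_D$ supported in the open unit ball of $\mathbb R^q$. Choose them so that every ball of radius $1/(4C_0^2)$ inside the unit ball contains the support of one of them. Put $\nabla w=(\nabla w_1,\dots,\nabla w_D)$ and $\gamma_d=\int g'(z^\tau\theta_0)w_d(z)\,dz$. Integration by parts gives
$$G(u):=-\int a(u,z)\nabla w(z)\,dz=\phi(u)\,\theta_0\gamma^\tau.\tag{4}$$
Lemma 1 shows that $\gamma\ne0$. Hence
$$\phi(u)=\frac{\|G(u)\|}{E\|G(U)\|},\qquad \beta_{0,r}=\Big[E\frac{\phi(U)}{b_r(U)}\Big]^{-1}\quad\text{if }b_r\not\equiv0,\tag{5}$$
and $\beta_{0,r}=0$ otherwise. With $C_1=C_0\max(\psi_+,1/\psi_-)$, we also have
$$C_1^{-1}\le\phi/\psi_r\le C_1.\tag{6}$$
Thus $\int_0^1b_r$ has the sign and the order of magnitude of $\beta_{0,r}$.

### 2.1 Algorithm for estimation

Take five disjoint subsamples $S_1,\dots,S_5$ of size $\lfloor n/5\rfloor$. Let $\mathbb P_j$ denote the average over the values of $U$ in $S_j$. Undefined statistics are set to zero. The procedure uses the constants that define $\mathcal P(K)$.

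#### 2.1.1 An initial estimator of $\theta_0$

Let $\mathcal Z=\{z:\|z\|\le\sqrt q\}$. Minimize
$$\sum_{i\in S_1,\ Z_i\in\mathcal Z}\{\tilde Y_i-\tilde X_i^\tau b^*(U_i)-\phi^*(U_i)g^*(Z_i^\tau\theta)\}^2$$
over unit vectors $\theta$ and $C_0$-Lipschitz functions $b_r^*,\phi^*,g^*$ bounded by $C_0$. Let $\bar\theta$ be the minimizing direction.

#### 2.1.2 Estimator of $\theta_0$

Let $N$ be the power of two in $[n^{1/5},2n^{1/5})$, and cut $[0,1]$ into equal intervals $I_1,\dots,I_N$. Take a cube of side 2, centered at the origin, with an edge parallel to $\bar\theta$. Cut it into $N$ equal slabs perpendicular to $\bar\theta$. A *block* is the product of an interval and a slab.

The *block fit* on a subsample fits (3) by least squares in each block, with $b_r(u)$ and $a(u,z)$ polynomials of degree less than $s$. It returns the average $\hat b(u)$ of the fitted $b(u)$ over the $N$ slabs, and $\hat G(u)=-\int\hat a(u,z)\nabla w(z)\,dz$.

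Apply the block fit to $S_2$. Let $\hat\theta_0$ be a leading left singular vector of $\int_0^1\hat G$, and put
$$T_r=\int_0^1\hat b_r,\qquad \hat\phi=\frac{\|\hat G\|}{\mathbb P_3\|\hat G\|},\qquad \check\beta_r=\frac{\sum_{i\in S_5}|\tilde X_{ir}|\hat b_r(U_i)}{\sum_{i\in S_5}|\tilde X_{ir}|}.$$
The last statistic is the weighted average of Zhang et al. (2013), with absolute values as in Delaigle et al. (2016). It serves as a benchmark under independence.

#### 2.1.3 Estimator of $\beta_0$

For positive integers $J,k$, define
$$v_J(k)=(J/n)^{1/2}k^{1/2-1/(2J)},\qquad L_k=\big\lceil\sqrt{\log 2k}\,\big\rceil,\qquad J_k=\lceil(3+2/\lambda)L_k\rceil.\tag{7}$$
Let $\Pi_k$ be the $L_2[0,1]$ projection onto piecewise polynomials of degree less than $s$ on $k$ equal intervals. Put $\mathcal Y=[1/(2C_1),2C_1]$. Call $(y,\mu)$ *admissible* if $y\in\mathcal Y$ and $\mu$ is a probability measure on $[y/\psi_+,y/\psi_-]$ with $\int x^{-1}d\mu=1/y$.

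*Step 1.* Fix $r$ and write $T=T_r$. If $T=0$, set $\hat\beta_{0,r}=0$. Otherwise let $k$ be the largest power of two not exceeding $\max\{1,\min(K,|T|^{-1/s})\}$, and put $\rho=|T|\sqrt{n/k}$. The estimator is $\hat\beta_{0,r}=T\hat y$, where $\hat y\in\mathcal Y$ is given by Step 2 or Step 3.

*Step 2.* Suppose that $\rho\ge e^{(2\lambda+1)L_k}$. Let $k'$ be the largest power of two not exceeding $\min(N,k\sqrt\rho)$. Compute $\hat f=\hat b_r/T$ from the block fit on $S_4$, and put $\check f=\max\{\Pi_{k'}\hat f,1/(4C_1^2)\}$. Let $1/\hat y$ be the point of $\mathcal Y$ nearest to $\mathbb P_5(\hat\phi/\check f)$.

*Step 3.* Suppose instead that $\rho<e^{(2\lambda+1)L_k}$. This step uses two constants, an integer $A\ge1$ and a number $A'\ge1$. Let $J$ be the largest integer in $[1,J_k]$ with $A'v_J(k)\le|T|$. If there is none, set $J=0$ and $\hat y=1$. Otherwise compute $\hat f^{(1)},\dots,\hat f^{(J)}$ like $\hat f$, from $J$ disjoint parts of $S_4$ of size $\lfloor|S_4|/J\rfloor$. Put $D_0=\Pi_k$ and $D_l=\Pi_{2^lk}-\Pi_{2^{l-1}k}$ for $l\ge1$. For $1\le j\le J$, let
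$$\hat F_j=\sum_{l_1+\dots+l_j\le AJ}\ \prod_{i=1}^jD_{l_i}\hat f^{(i)},\qquad \hat m_j=\mathbb P_5(\hat F_j\hat\phi^{-j}),\tag{8}$$
where $l_i\ge0$. Take an admissible pair $(\hat y,\hat\mu)$ minimizing $\max_{j\le J}|\int x^jd\mu-\hat m_j|$.

### 2.2 Asymptotic results for $\hat\beta_0$ and $\hat\theta_0$

All stochastic orders are uniform in $K$ and in the model. That is, $\zeta_n=O_P(d_n)$ means
$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_K\sup_{P\in\mathcal P(K)}P(|\zeta_n|>xd_n)=0,$$
with the supremum restricted to a subclass where one is named.

**Theorem 1** *Under Conditions (A1)–(A4), $\min_\pm\|\hat\theta_0\pm\theta_0\|=O_P(n^{-1/2})$. On the subclass where $U$ and $X_r$ are independent, $\check\beta_r-\beta_{0,r}=O_P(n^{-1/2})$.*

Without independence, the rate for a slope is
$$R_n(K)=\max_{J\ge1,\ 1\le k\le K}\ e^{-\lambda J}\min\{k^{-s},v_J(k)\},\tag{9}$$
where the maximum is over integers.

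**Theorem 2** *Assume Conditions (A1)–(A4). Choose $A$, and then $A'$, sufficiently large in terms of $p,q,s,\psi_\pm,C_0$. Then*
$$\hat\beta_{0,r}-\beta_{0,r}=O_P\{R_n(K)\}.$$
*On the subclass where $|\beta_{0,r}|\ge n^{-1/3}$ or $\beta_{0,r}=0$, the error is $O_P(n^{-1/2})$.*

**Theorem 3** *Let $C_0$ be sufficiently large in terms of $p,q,s,\psi_\pm$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $K$ and every estimator $\tilde\beta$,*
$$\sup_{P\in\mathcal P(K)}P\{|\tilde\beta-\beta_{0,r}|\ge cR_n(K)\}\ge\tfrac14.$$
*The bound holds even if $\phi$, $g$, $\theta_0$, the other slopes and the law of $(\tilde X,Z,U)$ are known, and $\varepsilon$ is an independent standard normal variable.*

**Corollary 1** *Under the conditions of Theorem 3, $R_n(K)$ is the minimax rate over $\mathcal P(K)$. It has order $n^{-1/2}$ for bounded $K$, and*
$$R_n(K)\asymp\sqrt{K/n}\,(\log K)^{1/4}e^{-\sqrt{2\lambda\log K}},\qquad 2\le K\le n^{1/(2s+1)},\tag{10}$$
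$$R_n(K)\asymp n^{-\frac s{2s+1}}(\log n)^{\frac s{4s+2}}e^{-\frac2{2s+1}\sqrt{s\lambda\log n}},\qquad n^{1/(2s)}\le K\le\infty.\tag{11}$$

*Remark 1* For a fixed bound on the derivatives of $\psi_r$, dropping independence does not affect the rate. The cost in the constant grows like $K^{1/2-o(1)}$. By Theorem 1, there is no such growth under independence.

*Remark 2* The exponent of $n$ in (11) does not depend on $\psi_\pm$. In the models used for Theorem 3, $X_r$ depends on $U$ only through a scale factor in $[1/\psi_+,1/\psi_-]$. An arbitrarily small fixed departure from independence therefore changes the exponent, although $\lambda$ is then large and the effect appears slowly.

*Remark 3* Our results concern rates. We do not derive limit distributions or adapt to unknown $K$ and $s$.

## 3 Variable selection for $\beta_0$

By (6), selection does not require the harmonic mean. For a sequence $c_n\to\infty$, select $X_r$ when $|T_r|>c_n/\sqrt n$, and give its slope the sign of $T_r$.

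**Theorem 4** *Assume Conditions (A1)–(A4) with $K=\infty$.*

(a) *The rule recovers the support and signs of $\beta_0$ with probability tending to one, uniformly over models whose nonzero slopes are at least $2C_1c_n/\sqrt n$ in absolute value.*

(b) *Let $C_0$ be as in Theorem 3 and let $\alpha>0$. An estimator with $\tilde\beta/\beta_{0,r}\to1$ in probability, uniformly over $|\beta_{0,r}|\ge n^{-\alpha}$, exists if and only if $\alpha\le s/(2s+1)$.*

For $s=3$ and $3/7<\alpha<1/2$, slopes of size at least $n^{-\alpha}$ can thus be detected and signed. They cannot be estimated with uniformly vanishing relative error.

## 4 Examples

*Example 1 (the least favorable family)* Let $U,Z,\tilde X,\varepsilon$ be independent. Take $U$ uniform on $[0,1]$, $Z$ uniform on $\mathcal Z$, $\tilde X\sim N(1_p,I_p)$ and $\varepsilon\sim N(0,1)$. Let $\phi=1$, $g=\sin$ and $\theta_0=(1,0,\dots,0)^\tau$. For $r'\ne r$, let $\beta_{0,r'}=0$ and $\psi_{r'}=1$. Given $t\ge0$ and a smooth function $h>0$, put
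$$H=\int_0^1\frac1h,\qquad \psi_r=\frac1{Hh},\qquad \beta_{0,r}=\frac tH,\qquad X_r=\frac{\tilde X_r}{\psi_r(U)}.\tag{12}$$
Then (1) and (2) hold, and $\tilde Y=th(U)\tilde X_r+\sin(Z^\tau\theta_0)+\varepsilon$. The observed covariates carry no information about $\psi_r$. All covariate means are at least one, so the difficulty is not caused by a vanishing mean.

*Example 2 (the role of the link)* Let $p=1$ and $g=0$, and let $b_1$ be positive and nonconstant. For any positive $\phi^*$ with mean one, put $\beta^*=1/E\{\phi^*(U)/b_1(U)\}$ and $\psi^*=\beta^*\phi^*/b_1$. The model with $X^*=\tilde X/\psi^*(U)$ and $\varepsilon^*=\phi(U)\varepsilon/\phi^*(U)$ produces the same data. Since $\beta^*$ varies with $\phi^*$, the slope is not identified. Some condition on $g$ is therefore necessary.

## A Appendix

### A.1 Conditions

Fix integers $p,q\ge1$ and $s\ge3$, and constants $0<\psi_-<1<\psi_+$ and $C_0\ge1$.

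**(A1)** $U$ has a density $f_U\le C_0$ on $[0,1]$. On $[0,1]\times\mathcal Z$, the law of $(U,Z)$ has a density between $1/C_0$ and $C_0$.

**(A2)** $E(\varepsilon\mid X,Z,U)=0$ and $E(\varepsilon^4\mid X,Z,U)\le C_0$. Also $E(\|X\|^4\mid Z,U)\le C_0$, and all eigenvalues of $\operatorname{Cov}(X\mid Z,U)$ are at least $1/C_0$.

**(A3)** The functions $\phi,b_r$ on $[0,1]$ and $g$ on $[-\sqrt q,\sqrt q]$ have continuous derivatives of orders $0,\dots,s$ bounded by $C_0$. Moreover, $\phi\ge1/C_0$ and $\max_{|t|\le1}|g'(t)|\ge1/C_0$.

**(A4)** Each $\psi_r$ is $s$ times continuously differentiable, $\psi_-\le\psi_r\le\psi_+$, and $|\psi_r^{(j)}|\le C_0K^j$ for $1\le j\le s$.

Condition (A1) is an overlap condition. In (A2), moments and covariances are conditional on $(Z,U)$, which is stronger than the corresponding requirements of Zhang et al. (2013). For $s=3$, (A3) and (A4) are quantitative forms of their assumptions on the link and the distortions.

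Below, $c$ and $C$ are positive constants depending only on $p,q,s,\psi_\pm,C_0$, and on $A,A'$ once these are fixed. The sample size is taken sufficiently large.

### A.2 Technical lemmas

The conditional mean of $\tilde X$ given $(Z,U)$ is bounded, and its conditional covariance is bounded below. Hence
$$E\{(x_0+\tilde X^\tau x)^2\mid Z,U\}\ge c(x_0^2+\|x\|^2),\qquad x_0\in\mathbb R,\ x\in\mathbb R^p.\tag{13}$$
The kernel of $\Pi_k$ is bounded by $Ck$ and vanishes unless both arguments lie in the same interval. With Taylor's theorem, this gives
$$\|\Pi_kf\|_\infty\le C\|f\|_\infty,\qquad \|\Pi_kf-f\|_\infty\le Ck^{-s}\|f^{(s)}\|_\infty.\tag{14}$$

**Lemma 1** *We have $\|\gamma\|\ge1/(2C_0)$ and $\min_\pm\|\bar\theta\pm\theta_0\|=O_P(n^{-1/4})$.*

*Proof* Take $|t_0|\le1$ with $|g'(t_0)|\ge1/C_0$, and let $\eta=1/(4C_0^2)$. On the ball with center $(1-\eta)t_0\theta_0$ and radius $\eta$, we have $|g'(z^\tau\theta_0)-g'(t_0)|\le1/(2C_0)$. This ball contains the support of some $w_d$, which proves the first claim.

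The parameter set in Sect. 2.1.1 has a uniform $\delta$-net of log cardinality at most $C/\delta$. A change of $\delta$ in the parameters changes the loss by at most $C\delta F$, where $F=(1+|\tilde Y|+\|\tilde X\|)^2I\{Z\in\mathcal Z\}$. Also $CF$ is an envelope, and $EF^2\le C$.

The expected supremum of an empirical process is at most a constant times its $L_2$ bracketing entropy integral, taken up to the norm of the envelope (van der Vaart 1998, Corollary 19.35). That integral is bounded here, so the minimizer has excess risk $O_P(n^{-1/2})$. By (13) and (A1), the fitted function $a^*(u,z)=\phi^*(u)g^*(z^\tau\bar\theta)$ is within $O_P(n^{-1/4})$ of $a$ in $L_2([0,1]\times\mathcal Z)$.

The matrix $-\iint a^*\nabla w\,dz\,du$ has the form $\bar\theta\gamma^{*\tau}$ and is within $O_P(n^{-1/4})$ of $(\int\phi)\theta_0\gamma^\tau$. Multiplication by $I_q-\bar\theta\bar\theta^\tau$ proves the second claim. □

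By Lemma 1, we may condition on $S_1$ and assume from now on that $\min_\pm\|\bar\theta\pm\theta_0\|\le1/N$.

**Lemma 2** *Apply the block fit to $\nu$ observations independent of $S_1$. There is an event, determined by their covariates and of probability at least $1-CN^4/\nu$, on which the following holds conditionally on those covariates.*

*Each entry of $\hat b-b$ or $\hat G-G$ equals $\Delta+\xi$, where $\Delta$ is nonrandom and $\|\Delta\|_\infty\le Cn^{-3/5}$. The process $\xi$ has mean zero and independent restrictions to $I_1,\dots,I_N$. For bounded $h$ and powers of two $k\le N$,*
$$E\|\xi\|_\infty^2\le\frac{CN^2}\nu,\qquad E\Big(\int h\xi\Big)^2\le\frac{C\|h\|_\infty^2}\nu,\qquad E\{\Pi_k\xi(u)\}^2\le\frac{Ck}\nu.\tag{15}$$

*Proof* Rescale a block to the unit cube, and let $W$ be the vector of regressors in the monomial basis. Put $\hat\Gamma=N^2\nu^{-1}\sum W_iW_i^\tau$, with the sum over observations in the block. By (A1), (A2) and (13), the eigenvalues of $E\hat\Gamma$ lie in $[c,C]$, and $E\|\hat\Gamma-E\hat\Gamma\|^2\le CN^2/\nu$. Apply Chebyshev's inequality to each of the $N^2$ blocks. With the stated probability, all their matrices have eigenvalues in $[c/2,2C]$.

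Both $u$ and $z^\tau\theta_0$ vary by at most $C/N$ in a block. Thus $b$ and $a$ are within $CN^{-s}$ of Taylor polynomials in the fitted space, and the regression remainder is at most $CN^{-s}\|W\|$. Its effect on the fitted coefficients is at most $CN^{-s}\operatorname{tr}\hat\Gamma\le Cn^{-3/5}$. This bounds $\Delta$.

The errors $\phi(U_i)\varepsilon_i$ contribute a centered vector to the coefficients, with second moment at most $CN^2/\nu$. These vectors are independent across blocks. Both $\hat b$ and $\hat G$ combine $N$ slabs with weights of order $1/N$. Hence $\xi$ is a polynomial on each $I_i$, with $E\sup_{I_i}\xi^2\le CN/\nu$.

Summing over $i$ gives the first bound in (15), and independence gives the second. Finally, $\Pi_k\xi(u)$ is a sum of $N/k$ independent centered terms, each with second moment at most $C(k/N)^2N/\nu$. □

We use Lemma 2 for $O(\sqrt{\log n})$ subsamples, each of size at least $n/\log n$. All its events therefore hold together with probability tending to one, and we work on them.

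**Lemma 3** *For the statistics of Sect. 2.1.2 and any nonrandom $h$ with $\|h\|_\infty\le C$, the quantities*
$$T_r-\int b_r,\qquad \int(\hat G-G),\qquad \int h(\hat\phi-\phi)$$
*are $O_P(n^{-1/2})$. Moreover, $\|\hat\phi-\phi\|_\infty=O_P(n^{-3/10})$.*

*Proof* Lemma 2 gives the first two bounds and $\sup_u\|\hat G-G\|=O_P(n^{-3/10})$. Since $\|G\|=\phi\|\gamma\|\ge c$, we have uniformly in $u$
$$\|\hat G\|-\phi\|\gamma\|=\theta_0^\tau(\hat G-G)\gamma/\|\gamma\|+O_P(n^{-3/5}).$$
By (15), the integral of this expression against $h$ is $O_P(n^{-1/2})$. Taking $h=f_U$ and applying Chebyshev's inequality on $S_3$ gives $\mathbb P_3\|\hat G\|=\|\gamma\|+O_P(n^{-1/2})$. Division gives both claims about $\hat\phi$. □

Write $\Lambda(\kappa)=\log\{(\sqrt\kappa+1)/(\sqrt\kappa-1)\}$, so that $\lambda=\Lambda(\psi_+/\psi_-)$.

**Lemma 4** *Let $J\ge1$. Suppose that $(y,\mu)$ and $(y',\mu')$ are admissible, and that their moments of orders $1,\dots,J$ differ by at most $\delta$. Then $|y-y'|\le Ce^{-\lambda J}+C^J\delta$.*

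*Proof* Let $y'=(1+d)y$ with $0\le d\le4C_1^2$. Both measures live on $[x_-,x_+]=[y/\psi_+,y'/\psi_-]$, whose endpoints have ratio $\kappa=(1+d)\psi_+/\psi_-$. With $\mathcal T_J$ the Chebyshev polynomial, define a polynomial $Q$ of degree $J-1$ by
$$1-xQ(x)=\mathcal T_J\Big(\frac{x_++x_--2x}{x_+-x_-}\Big)\Big/\mathcal T_J\Big(\frac{x_++x_-}{x_+-x_-}\Big).$$
The denominator equals $\cosh\{J\Lambda(\kappa)\}$, so $|1/x-Q(x)|\le Ce^{-J\Lambda(\kappa)}$ on the interval. Since $x_+\le C$ and $x_+-x_-\ge c$, the Chebyshev recurrence bounds the sum of the absolute coefficients of $Q$ by $C^J$. Integrating against $\mu-\mu'$ yields
$$d\le Ce^{-J\Lambda(\kappa)}+C^J\delta.$$

If the second term is the larger, the claim follows. Otherwise $d\le2Ce^{-J\Lambda(\kappa)}\le2Ce^{-cJ}$, so $Jd\le C$. The function $\Lambda$ is Lipschitz on the relevant range, and therefore $J\Lambda(\kappa)\ge J\lambda-C$. This gives $d\le Ce^{-\lambda J}$. □

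### A.3 Proof of Theorem 1

The matrix $\int G$ has rank one. Hence the best rank-one approximation $\hat\theta_0\hat\gamma^\tau$ to $\int\hat G$ is within $2\|\int(\hat G-G)\|=O_P(n^{-1/2})$ of it. Multiplying by $I_q-\hat\theta_0\hat\theta_0^\tau$ proves the first claim.

Under independence, $E(|\tilde X_r|\mid U)=\psi_r(U)E|X_r|$. By Chebyshev's inequality and Lemma 2, the numerator of $\check\beta_r$, divided by $|S_5|$, is
$$E|X_r|\int\hat b_r\psi_rf_U+O_P(n^{-1/2})=\beta_{0,r}E|X_r|+O_P(n^{-1/2}).$$
The corresponding denominator is $E|X_r|+O_P(n^{-1/2})$. Finally, $E|X_r|\ge(EX_r^2)^{3/2}/(EX_r^4)^{1/2}\ge c$. □

### A.4 Proof of Theorem 2

Write $\beta,b,\psi,\hat\beta$ for $\beta_{0,r},b_r,\psi_r,\hat\beta_{0,r}$. Taking $J=k=1$ in (9) gives $R_n(K)\ge cn^{-1/2}$.

*Step 2.1 Reduction.* If $|T|\le2|T-\int b|$, then (6) gives $|\hat\beta|+|\beta|\le C|T-\int b|=O_P(n^{-1/2})$. This covers $\beta=0$.

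Now condition on $S_1,S_2,S_3$, and assume that $|T|>2|T-\int b|$. By Lemma 3 we may also assume that $\|\hat\phi-\phi\|_\infty\le n^{-1/4}$. Then $|T|\le2C_0$ and $y=\beta/T\in\mathcal Y$.

Put $f=b/T=y\phi/\psi$. Conditions (A3) and (A4) give $\|f^{(s)}\|_\infty\le C\min(1/|T|,K^s)$. By the choice of $k$,
$$\frac1{2C_1^2}\le f\le2C_1^2,\qquad \|f^{(s)}\|_\infty\le Ck^s,\qquad |T|\le Ck^{-s}.\tag{16}$$
Write $v_j=v_j(k)$ and $L=L_k$. Since $k\le K$ and $\log k\le L^2$,
$$e^{-\lambda j}\min(|T|,v_j)\le CR_n(K)\quad(j\ge1),\qquad v_L\ge\sqrt{k/n}\,e^{-L/2}.\tag{17}$$
Whenever the algorithm uses $S_4$, we have $|T|\ge n^{-1/2}$, and hence $k\le n^{1/6}$. Expectations below are also conditional on the covariates in $S_4$.

*Step 2.2 The plug-in case.* Suppose that Step 2 of the algorithm applies, so that $k\le k'\le N$. Write $\zeta=\Pi_{k'}\hat f-f=\zeta_0+\Pi_{k'}\xi/T$. By (14), (16) and Lemma 2,
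$$\|\zeta_0\|_\infty\le C(k/k')^s+Cn^{-3/5}/|T|\le C.$$
Truncation in $\check f$ occurs only where $|\zeta|\ge1/(4C_1^2)$. Therefore $|1/\check f-1/f+\zeta/f^2|\le C\zeta^2$ everywhere. As $\int\phi f_U/f=1/y$,
$$\mathbb P_5\frac{\hat\phi}{\check f}-\frac1y=\frac1y\int(\hat\phi-\phi)\frac{\psi f_U}{\phi}-\int\frac{\hat\phi f_U}{f^2}\,\zeta+O\Big(\int\zeta^2\Big)+O_P(n^{-1/2}).$$
The first integral is $O_P(n^{-1/2})$ by Lemma 3. For the others, use (14), (15) and the self-adjointness of $\Pi_{k'}$. Multiplying by $|T|$ gives
$$\hat\beta-\beta=O_P\Big\{n^{-1/2}+|T|(k/k')^s+\frac{k'}{n|T|}\Big\}.$$

The last term is at most $\sqrt{k/(n\rho)}$. If $k'=N$, the middle term is at most $CN^{-s}$. Otherwise $k'>k\sqrt\rho/2$, and it is at most $C|T|\rho^{-3/2}=C\sqrt{k/(n\rho)}$. Thus
$$\hat\beta-\beta=O_P\big\{n^{-1/2}+\sqrt{k/(n\rho)}\big\}.\tag{18}$$
Since $\rho\ge e^{(2\lambda+1)L}$, (17) gives $\sqrt{k/(n\rho)}\le e^{-\lambda L}\min(|T|,v_L)\le CR_n(K)$.

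*Step 2.3 Accuracy of the moments.* Suppose that Step 3 applies with $J\ge1$. Since $J\le C\sqrt{\log n}$, we have $2^{AJ}k\le N$. The number $y$ and the law of $f(U)/\phi(U)=y/\psi(U)$ form an admissible pair. Its moments are $m_j=\int f^j\phi^{-j}f_U$. In this step $C$ does not depend on $A$, while $C_A$ may.

Let $F_j$ be the sum in (8) with every $\hat f^{(i)}$ replaced by $f$. By (14) and (16), $f=\sum_lD_lf$ and $\|D_lf\|_\infty\le C8^{-l}$. Hence
$$\|F_j-f^j\|_\infty\le C^j2^{-AJ}\Big(\sum_{l\ge0}4^{-l}\Big)^j\le C^J2^{-AJ}.$$

The sum in (8) has $\binom{AJ+j}{j}\le2^{(A+1)J}$ terms. The factors in each term are independent, and each has bias at most $Cn^{-3/5}/|T|\le Cn^{-1/10}$. Consequently
$$\|E\hat F_j-F_j\|_\infty+\|f^j(\hat\phi^{-j}-\phi^{-j})\|_\infty\le C_A^Jn^{-1/10}\le C_A^Jk^{-1/2}.$$

By (15) with $\nu\asymp n/J$, we have $E\{D_l\hat f^{(i)}(u)\}^2\le C2^l\max(1,J/\rho^2)$. Independence and Minkowski's inequality then give
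$$E\hat F_j(u)^2\le V:=C_A^J\max(1,J/\rho^2)^J.$$
The restrictions of $\hat F_j$ to the $k$ intervals of $\Pi_k$ are independent. So the variance of $\int\hat F_j\hat\phi^{-j}f_U$ is at most $C^JV/k$. Replacing this integral by the average over $S_5$ adds at most $C^JV/n$. Summing the bounds over $j\le J$ yields
$$E\max_{j\le J}|\hat m_j-m_j|\le C^J2^{-AJ}+C_A^Jk^{-1/2}\max(1,\sqrt J/\rho)^J.\tag{19}$$

*Step 2.4 The moment case.* Apply Lemma 4 with $\delta=2\max_j|\hat m_j-m_j|$. Choose $A$ so that the first term of (19) contributes at most $e^{-\lambda J}$. Since $k^{-1/2}(\sqrt J/\rho)^J=(v_J/|T|)^J$, there is a constant $C_2\ge1$, not depending on $A'$, such that
$$E|\hat y-y|\le Ce^{-\lambda J}+C_2^Jk^{-1/2}+(C_2v_J/|T|)^J.$$
Take $A'\ge C_2e^\lambda$, so that the last term is at most $e^{-\lambda J}$. The middle term is at most $Ce^{-\lambda J}$, because $J\le C\sqrt{\log2k}$. Thus $E|\hat\beta-\beta|\le C|T|e^{-\lambda J}$. This also holds trivially for $J=0$.

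If $J<J_k$, then $|T|<A'v_{J+1}$, and (17) with $j=J+1$ gives $|T|e^{-\lambda J}\le CR_n(K)$. If $J=J_k$, then $\rho<e^{(2\lambda+1)L}$ gives
$$|T|e^{-\lambda J}\le\sqrt{k/n}\,e^{-(\lambda+1)L}\le e^{-\lambda L}v_L.$$
The left side is also at most $e^{-\lambda L}|T|$, so (17) applies with $j=L$. Markov's inequality completes the proof of the first claim.

*Step 2.5 Large slopes.* Let $|\beta|\ge n^{-1/3}$. With probability tending to one, (16) holds and $|T|\ge cn^{-1/3}$. Then $k^3\le Cn^{1/3}$, and
$$\rho^2\ge cn^{1/3}/k\ge c\max(n^{2/9},k^2).$$
Hence the plug-in case applies, and (18) is $O_P(n^{-1/2})$. □

### A.5 Proof of Theorem 3

We use Example 1. Steps 3.1–3.3 prove the following assertion for suitable constants $c_0\le1$, $c_2$ and $C_*$.

**Assertion** *Let $J\ge1$ and $C_*e^{2\lambda J}\le k\le\min(K,n^{1/6})$, and put $t=c_0\min\{k^{-s},v_J(k)\}$. For every estimator there is a model in $\mathcal P(K)$ with*
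$$t/2\le\beta_{0,r}\le2t,\qquad P\{|\tilde\beta-\beta_{0,r}|\ge c_2te^{-\lambda J}\}\ge1/4.\tag{20}$$

*Step 3.1 The priors.* Fix a smooth function $0\le B\le1$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Put
$$h(u)=1+\sum_{i=1}^k(V_i-1)B(ku-i+1),\qquad \Phi(x)=\int_0^1\frac{dv}{1+(x-1)B(v)}.$$
Then $H=k^{-1}\sum_i\Phi(V_i)$. The function $\Phi$ is strictly decreasing, and $\Phi(1)=1$.

Fix $\delta_0\in(0,1/2)$ such that $x'=(1+\delta_0)/\psi_+<1<x''=(1-\delta_0)/\psi_-$. Let
$$\delta=\delta_0/J,\qquad x_-=(1+\delta)/\psi_+,\qquad x_+=(1-\delta)/\psi_-.$$
For $|\eta|\le1$, let $\mu_\eta$ be the law of $\{x_++x_--(x_+-x_-)\cos\omega\}/2$, where $\omega$ has density $(1+\eta\cos J\omega)/\pi$ on $[0,\pi]$. Its moments of order less than $J$ do not depend on $\eta$.

The Fourier series of the Poisson kernel gives, for $x_0>x_1\ge0$,
$$\frac1\pi\int_0^\pi\frac{\cos J\omega}{x_0-x_1\cos\omega}\,d\omega=\frac1{\sqrt{x_0^2-x_1^2}}\bigg(\frac{x_1}{x_0+\sqrt{x_0^2-x_1^2}}\bigg)^J.$$
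Apply this for each $v$ in the integral defining $\Phi$. Every contribution is nonnegative, so we may keep only $v\in[1/4,3/4]$ in a lower bound. We obtain $\int\Phi\,d\mu_\eta=\int\Phi\,d\mu_0+\eta d_J$, where
$$d_J\ge\frac{e^{-J\Lambda(x_+/x_-)}}{2\sqrt{x_+x_-}}\ge ce^{-\lambda J}.$$
The last inequality uses $J\delta=\delta_0$ and the Lipschitz property of $\Lambda$.

We next center $H$ at one. Since $\Phi(x'')<1<\Phi(x')$ and $\int\Phi\,d\mu_0$ is bounded, there is a constant $c_1\in(0,1)$ with the following property. For every $J$, some law $\mu'$ on $\{x',x''\}$ satisfies $c_1\int\Phi\,d\mu_0+(1-c_1)\int\Phi\,d\mu'=1$.

Put $d=c_2e^{-\lambda J}$, with $c_2$ so small that $2d\le c_1d_J$ and $6d\le\delta$ for all $J$. With $\eta=2d/(c_1d_J)$, define $\mu^\pm=c_1\mu_{\pm\eta}+(1-c_1)\mu'$. These laws live on $[x_-,x_+]$, have the same moments of order less than $J$, and satisfy
$$\int\Phi\,d\mu^\pm=1\pm2d.$$
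Under the prior $\pm$, the $V_i$ are independent with law $\mu^\pm$.

*Step 3.2 Membership and separation.* We have $\operatorname{Var}H\le C/k$. For large $C_*$, the event $|H-(1\pm2d)|\le d$ therefore has probability at least $9/10$ under the prior $\pm$. On this event $|H-1|\le\delta/2$, so
$$\frac1{\psi_+}\le(1-\delta/2)x_-\le Hh\le(1+\delta/2)x_+\le\frac1{\psi_-}.$$

For $j\le s$, both $|h^{(j)}|$ and $|\psi_r^{(j)}|$ are at most $C'k^j$, where $C'$ depends only on $s$ and $\psi_\pm$. Since $b_r=th$, $t\le k^{-s}$ and $k\le K$, Conditions (A3) and (A4) hold for large $C_0$. Conditions (A1) and (A2) follow from Example 1 and the bounds on $\psi_r$.

On the respective events, $\beta_{0,r}\le t/(1+d)$ and $\beta_{0,r}\ge t/(1-d)$. These ranges are at least $2dt$ apart. In both cases $\beta_{0,r}\in[t/2,2t]$.

*Step 3.3 Comparison of the mixtures.* The covariates have the same law under both priors. Given the covariates, the observations in the $i$th interval reduce by sufficiency to one $N(\sigma_iV_i,1)$ variable. Here $\sigma_i^2$ is at most $t^2$ times the sum of $\tilde X_r^2$ over those observations.

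That sum has mean $2n/k$ and variance at most $10n/k$. Outside an event of probability at most $10k^2/n$, we therefore have, for all $i$,
$$\sigma_i^2\le3t^2n/k\le3c_0^2Jk^{-1/J}.$$

Shift the $i$th variable by $\sigma_i\int x\,d\mu^-$. Under the two priors its conditional mean is a random variable $W_\pm$, with $EW_-=0$ and
$$W_\pm^2\le\sigma^2:=c_3Jk^{-1/J},\qquad c_3=3c_0^2/\psi_-^2.$$
Let $\varphi$ be the standard normal density and $\mathrm{He}_j$ the Hermite polynomials. The mixture densities are
$$p_\pm(x)=\varphi(x)Ee^{xW_\pm-W_\pm^2/2}=\varphi(x)\sum_{j\ge0}\mathrm{He}_j(x)\frac{EW_\pm^j}{j!}.$$
Jensen's inequality gives $p_-\ge\varphi e^{-\sigma^2/2}$. By orthogonality and the matching of moments,
$$\chi^2(p_+,p_-)\le e^{\sigma^2/2}\sum_{j\ge J}\frac{4\sigma^{2j}}{j!}\le\frac{4e^{3\sigma^2/2}\sigma^{2J}}{J!}\le\frac4k\big(c_3e^{1+3c_3/2}\big)^J.$$
For small $c_0$, this is at most $1/(100k)$ for every $J$.

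The intervals are conditionally independent. Hence the total variation distance between the two mixtures of the full data is at most
$$\tfrac12(e^{1/100}-1)^{1/2}+10k^2/n\le1/10.$$
Any test between them has error probabilities summing to at least $9/10$.

Suppose that the assertion failed for $\tilde\beta$. Compare $\tilde\beta$ with the midpoint of the gap in Step 3.2. The resulting test would have an error sum of at most $2(1/4+1/10)<9/10$. This contradiction proves (20).

*Step 3.4 Choice of $J$ and $k$.* First take $h=1$ and $t\in\{0,n^{-1/2}/2\}$ in Example 1. The Kullback–Leibler divergence between the samples is $1/4$, so their total variation distance is less than $1/2$. Every estimator therefore errs by at least $n^{-1/2}/4$ with probability at least $1/4$ at one of these models.

Now let $(J,k)$ attain the maximum in (9), and let $k_0$ be a large constant. If $k>n^{1/6}$ or $k\le k_0$, then $R_n(K)\le Cn^{-1/2}$, and the two-point bound suffices.

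In the remaining case, suppose that $J>L_k$. Comparison with the pair $(L_k,k)$ gives
$$1\le e^{-\lambda(J-L_k)}(J/L_k)^{1/2}e^{L_k/2},$$
which forces $J\le CL_k$. Thus $J\le C\sqrt{\log2k}$ in all cases, with $C$ independent of $k_0$. For large $k_0$ we get $C_*e^{2\lambda J}\le k$, and (20) proves the theorem. □

### A.6 Proof of Corollary 1

Theorems 2 and 3 identify the minimax rate, and the claim for bounded $K$ is immediate from (9). With $J_0=\sqrt{x/\lambda}$, we have $\lambda J+x/J=2\sqrt{\lambda x}+\lambda(J-J_0)^2/J$. Hence, for fixed $\alpha>0$ and $x\ge c$,
$$\max_{J\ge1}J^\alpha e^{-\lambda J-x/J}\asymp x^{\alpha/2}e^{-2\sqrt{\lambda x}},\tag{21}$$
and this order is attained at $J=\lceil J_0\rceil$.

For (10), use $R_n(K)\le\max_Je^{-\lambda J}v_J(K)$ and (21) with $\alpha=1/2$ and $x=(\log K)/2$. At $J=\lceil J_0\rceil$ we have $v_J(K)\le C\sqrt{K/n}\le CK^{-s}$. Taking $k=K$ therefore gives the matching lower bound.

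For (11), put $S=2s+1$. For given $J$, the two terms in the minimum in (9) agree at $k=(n/J)^{1/(S-1/J)}\le K$. The maximum over real $k>0$ is thus $e^{-\lambda J}(J/n)^{s/(S-1/J)}$. Now
$$\frac s{S-1/J}=\frac sS+\frac s{S^2J}+O(J^{-2}),$$
with a nonnegative remainder. So this maximum is at most $Cn^{-s/S}J^{s/S}e^{-\lambda J-x/J}$, where $x=s\log n/S^2$. For $J\asymp\sqrt{\log n}$ it has exactly this order, and rounding $k$ down costs only a constant factor. Apply (21) with $\alpha=s/S$. □

### A.7 Proof of Theorem 4

By Lemma 3, $\max_r|T_r-\int b_r|<c_n/\sqrt n$ with probability tending to one. Together with (6), this proves (a).

If $\alpha\le s/(2s+1)$, then (11) gives $R_n(\infty)=o(n^{-\alpha})$, and Theorem 2 provides the estimator in (b).

If $\alpha>s/(2s+1)$, fix $J$ with $s/(2s+1-1/J)<\alpha$, and take $k=\lfloor n^{1/(2s+1-1/J)}\rfloor$. The assertion in Sect. A.5 applies for large $n$, with $t\asymp n^{-s/(2s+1-1/J)}$, so that $t/2\ge n^{-\alpha}$. By (20), every estimator has relative error at least $c_2e^{-\lambda J}/2$, with probability at least $1/4$, at some model with $\beta_{0,r}\ge n^{-\alpha}$. □
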